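# What Is Follow-up after the Outcome Worth? Minimax Proximal Inference for Conditional Separable Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional separable effect (CSE) measures a treatment effect on an outcome that is truncated by death. When survival and the outcome share an unmeasured cause, existing proximal methods use two baseline proxies, and their precision depends on how strong those proxies are. We ask what accuracy is attainable when survival after the outcome visit serves as the treatment-confounding proxy. We consider randomized trials in which treatment changes the clock of an analytic latent survival curve, as in a proportional hazards model with arbitrary frailty. With no condition on completeness or proxy strength, the minimax rate is $N^{-\omega/2}$ up to one logarithmic factor, where $\omega$ is an explicit function of two cumulative hazard ratios. The CSE among survivors of the worse arm is estimable at rate $N^{-1/2}$ after enough follow-up. For survivors of the better arm, even unlimited follow-up gives only $N^{-\arcsin(\rho)/\pi}$, where $\rho<1$ is the hazard ratio. We construct a finite-sample confidence interval that attains these rates without knowing the hazards. We also show that the same exponent governs the local minimax risk when there is no baseline proxy at all.

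*Keywords:* confounding bridge function, frailty, harmonic measure, minimax rate, truncation by death, weak proxy

## 1 Introduction

### 1.1 Review: Conditional Separable Effects and Post-outcome Survival

Quality of life in a cancer trial can be recorded only for patients who are alive at the assessment visit. If treatment affects mortality, the survivors of the two arms are not comparable. Stensrud et al. (2023) proposed the CSE for treatments with one component that acts on the outcome and another that acts on survival. It is the effect of the first component among patients who would survive under a fixed level of the second.

Park, Stensrud and Tchetgen Tchetgen (2024), henceforth PST, allowed survival and the outcome to share an unmeasured cause. Building on Miao et al. (2018), they identified the CSE from two baseline proxies under completeness conditions. They obtained root-$N$ inference when outcome and treatment confounding bridge functions (CBFs) exist and can be estimated fast enough. Piccininni and Stensrud (2026) showed that no proxies are needed when the unmeasured cause has the same distribution among the survivors of both arms.

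A baseline proxy can be arbitrarily weak while the selection bias stays large. As with weak instruments (Dufour, 1997), uniformly consistent estimation is then impossible; see Supplement A.2, and Graham and Rotnitzky (2026) for related results on general inverse problems. A natural candidate for a proxy whose strength is tied to the bias is survival itself, which trials continue to record after the outcome visit. If this record replaces the treatment-confounding proxy of PST, how accurately can the CSE be estimated, and how does the answer depend on the length of follow-up?

Post-outcome survival has been used before. Parametric joint models use it to learn about shared random effects (Wulfsohn and Tsiatis, 1997). Yang and Small (2016) and Yang and Ding (2018) used it to narrow bounds on the survivor average causal effect. For survey nonresponse, Behaghel et al. (2015) equalized response rates across arms by trimming on the number of contact attempts. Theorem 4.1-(ii) below is a survival analogue of their idea. These works do not study optimal rates.

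Our analytic tools come from the theory of stable extrapolation. Demanet and Townsend (2019) used Chebyshev polynomials to obtain fractional-power error bounds. Brown and Grabovsky (2024) found an arcsine exponent for deterministic extrapolation of completely monotone functions. Polyanskiy and Wu (2019) used complex analysis to derive minimax rates for functionals of mixtures. Harmonic measure also governs the extrapolation of treatment effects across a gap in covariate overlap (*Extrapolation beyond overlap*, 2027).

### 1.2 Contributions

1. We prove that the bias of any candidate outcome CBF is bounded by an explicit power $\omega$ of an observable residual. This requires no completeness condition, source condition or treatment CBF, and allows time-varying covariates.

2. For discrete covariates, we give an estimator with risk $O(N^{-\omega/2})$ and a confidence interval with finite-sample coverage and length of that order. Neither procedure uses $\omega$, the hazards or the frailty distribution.

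3. We prove a lower bound that matches up to a factor $\log N$. This determines the minimax exponent for every hazard ratio and every length of follow-up.

4. We remove the outcome-confounding proxy as well. A polynomial rate remains available with an unspecified frailty distribution. The local minimax exponent is $\omega/2$ around every frailty distribution under which deaths occur.

The price of these results is a structural assumption on survival, (A3) below, which PST do not make.

## 2 Setup

We observe $N$ independent and identically distributed patients with randomized treatment $A\in\{0,1\}$. The outcome $Y$ is assessed at time $t_Y$, and $D$ indicates death by that time. Let $X$ be the history of measured covariates up to $t_Y$, let $W$ be a baseline outcome-confounding proxy, and let $U$ be an unmeasured baseline variable of any dimension. Throughout, $|Y|\le B$.

Survivors are followed for a further period $\zeta\in(0,\infty]$. Let $Z>0$ be the time from the visit to death, with $Z=\infty$ for those alive at the end of follow-up. The variable $z$ ranges over finite values in $[0,\zeta]$. We write $P_a$ and $E_a$ for probability and expectation given $(A=a,D=0)$, and put $\mathbb H=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>0\}$.

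Treatment has components $(A_Y,A_D)$, both equal to $A$ in the observed trial. The estimand is
$$\tau^*=E\{Y^{(a_Y=1,a_D=0)}-Y^{(a_Y=0,a_D=0)}\mid D^{(a_D=0)}=0\}.$$
Arm 0 thus supplies the target population, and arm 1 supplies the outcomes that must be transported to it. The CSE at $a_D=1$ is obtained, up to sign, by exchanging the labels.

## 3 Assumptions

**(A1)** (*Separability*) Treatment is randomized, and the consistency, latent positivity, $A_Y$-partial isolation and latent dismissible conditions of PST hold.

We use (A1) only through two consequences. The law of $(X,U)$ under $P_0$ is absolutely continuous with respect to its law under $P_1$. Also, by equation (1) of PST,
$$\tau^*=E_0\{\mu(X,U)-Y\},\qquad \mu(X,U)=E_1(Y\mid X,U).\tag{1}$$

**(A2)** (*Proxies*) (i) $W\perp\!\!\!\perp A\mid(D=0,X,U)$; (ii) $Z\perp\!\!\!\perp(Y,W)\mid(A=1,D=0,X,U)$.

Separability itself supports part (ii). Suppose that in a causal graph $A_Y$ is a parent of $Y$, and that no directed path leads from $A_Y$ to death, before or after the visit. Then $Z$ cannot be a descendant of $Y$. If the other parents of $Y$ lie in $(D,X,U,W)$, the Markov property gives $Y\perp\!\!\!\perp Z\mid(A,D,X,U,W)$. Part (ii) follows if also $W\perp\!\!\!\perp Z\mid(A,D,X,U)$, which extends the condition of PST on $W$ past the visit. The assumption does exclude an unmeasured acute decline that affects both $Y$ and later survival.

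**(A3)** (*Common Clock*) For each $x$ there are a probability measure $Q_x$, a number $\rho(x)>0$, a clock $\Lambda(z;x)$ and a function $S(\lambda;x,u)$ such that
$$P_1(U\in du,\ Z>z\mid X=x)=\frac{S\{\Lambda(z;x);x,u\}\,Q_x(du)}{L_x(1)},$$
$$P_0(U\in du\mid X=x)=\frac{S\{\rho(x);x,u\}\,Q_x(du)}{L_x\{\rho(x)\}},$$
where $L_x(\lambda)=\int S(\lambda;x,u)Q_x(du)$. The clock is continuous and nondecreasing, starts at $\Lambda(0;x)=1$, and has supremum $R(x)\in(1,\infty]$. The function $S$ is holomorphic in $\lambda\in\mathbb H$ with $|S|\le1$. Finally, $L_x\{\rho(x)\}\ge1/\kappa$ for a constant $\kappa$.

In words, the survivors of both arms are selected by the same latent survival curve, read at different times. Follow-up in arm 1 reveals the window $[1,R]$ of clock values, and the target population sits at $\rho$.

The main example is the frailty model
$$\Pr(\text{alive at }t\mid A=a,U)=\exp\{-VH_a(t)\},\tag{2}$$
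where $V\ge0$ is any function of $U$, and $H_0,H_1$ are unspecified continuous cumulative hazards, positive at $t_Y$. Here $Q$ is the baseline law of $U$, $S(\lambda;u)=\exp\{-\lambda vH_1(t_Y)\}$, and
$$\rho=\frac{H_0(t_Y)}{H_1(t_Y)},\qquad R=\frac{H_1(t_Y+\zeta)}{H_1(t_Y)}.$$
The last condition in (A3) becomes $\Pr(D=0\mid A=0)\ge1/\kappa$. All these quantities may depend on baseline covariates.

The proportional odds model, with $S=1/(1+\lambda v)$, also has the form in (A3). So does the shared-frailty illness–death model (Xu et al., 2010), in which $X$ records disease progression. There a history with $n(x)$ transitions has likelihood $v^{n(x)}c_a(x)e^{-vH_a(x)}$. We tilt the baseline law by $v^{n(x)}$, assumed integrable, to obtain $Q_x$, and take $Z$ to be the time to the next transition.

## 4 Nonparametric Proximal Identification

As in PST, an outcome CBF is a solution of
$$E_1\{Y-h^*(W,X)\mid Z,X\}=0.\tag{3}$$
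For a candidate $h$, define its implied effect and its observable residual by
$$\tau(h)=E_0\{h(W,X)-Y\},\qquad \delta_h(x)=\sup_z\big|E_1[\{Y-h(W,X)\}1(Z>z)\mid X=x]\big|.$$

The exponent that links them is
$$\omega(\rho,R)=\begin{cases}I_R(\rho)/I_R(1),&\rho<1,\\ 1,&1\le\rho\le R,\\ I_R(R/\rho)/I_R(1),&\rho>R,\end{cases}\qquad I_R(s)=\int_0^s\frac{dt}{\sqrt{(1-t^2)(1-t^2/R^2)}}.\tag{4}$$
This is the harmonic measure of the slit $[1,R]$ in $\mathbb H$, seen from $\rho$. It is positive and continuous on $(0,\infty)\times(1,\infty]$. For $\rho<1$ we have $\omega(\rho,\infty)=(2/\pi)\arcsin\rho$. Write $\omega(x)=\omega\{\rho(x),R(x)\}$.

**Theorem 4.1.** *Suppose that Assumptions (A1)–(A3) hold.*

*(i) Every $h$ with $|h|\le B$ satisfies*
$$|\tau(h)-\tau^*|\le2B\kappa\,E_0\Big[\{\delta_h(X)/(2B)\}^{\omega(X)}\Big].\tag{5}$$
*In particular, $\tau^*=\tau(h^*)$ for every bounded solution of (3).*

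*(ii) If for each $x$ there is a time $z^*(x)$ with $\Lambda\{z^*(x);x\}=\rho(x)$, then*
$$\tau^*=E_0\big[E_1\{Y\mid Z>z^*(X),X\}-Y\big].$$

*(iii) In model (2) without covariates, if $\Pr(V>0)>0$, the observed law of $(A,D,Y,Z)$ determines $\tau^*$.*

Part (i) holds even though $Z$ need not be complete for $U$. It says that an error in $h$ which later survival can hardly detect can cause only a small bias. The residual $\delta_h(x)$ is at most the conditional $L_1$ norm of $E_1(Y-h\mid Z,X)$. Under covariate overlap, (5) therefore turns projected error rates for bounded CBF estimators, such as those of Dikkala et al. (2020), into rates for the CSE.

In part (ii), the treatment CBF is a covariate-dependent multiple of $1\{Z>z^*(X)\}$. This formula is unavailable when $\rho<1$. The target population is then less strongly selected than the survivors of arm 1, and further follow-up only selects them more.

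## 5 Minimax Inference

### 5.1 An Estimator and an Adaptive Confidence Interval

Let $\mathcal H$ be a separable reproducing kernel Hilbert space of functions of $(W,X)$ whose kernel is bounded by one. The Gaussian space used by PST is an example. Let $\mathcal H_B$ be its ball of radius $B$.

**(A4)** (*Outcome Bridge and Overlap*) Equation (3) has a solution in $\mathcal H_B$. The covariate $X$ takes at most $J$ values, and $P_0(X=x)\le\kappa P_1(X=x)$ for all $x$.

Let $n_a$ be the number of survivors in arm $a$, and let $\widehat E_a$ denote averaging over them. Define
$$\widehat M(h)=\sum_x\sup_z\big|\widehat E_1[\{Y-h(W,X)\}1(X=x,Z>z)]\big|,\qquad\widehat\tau(h)=\widehat E_0\{h(W,X)-Y\}.$$
The estimator is $\widehat\tau=\widehat\tau(\widehat h)$, where $\widehat h$ minimizes $\widehat M$ over $\mathcal H_B$.

For the interval we invert a test, following the principle of Anderson and Rubin (1949). Put
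$$\epsilon_1=\frac{B\{8\sqrt J+\sqrt{8\log(2/\alpha)}\}}{\sqrt{n_1}},\qquad\epsilon_0=\frac{B\{2+\sqrt{8\log(2/\alpha)}\}}{\sqrt{n_0}}.$$
With $\widehat{\mathcal C}=\{h\in\mathcal H_B:\widehat M(h)\le\epsilon_1\}$, let
$$\mathrm{CI}=\Big[\inf_{h\in\widehat{\mathcal C}}\widehat\tau(h)-\epsilon_0,\ \sup_{h\in\widehat{\mathcal C}}\widehat\tau(h)+\epsilon_0\Big].$$
Projecting $h$ on the kernel sections at the observed survivors reduces each computation to a finite-dimensional convex program.

**Theorem 5.1.** *Suppose that Assumptions (A1)–(A4) hold, and let $\omega=\min_x\omega(x)$. Conditionally on any positive values of $n_0$ and $n_1$,*
$$E|\widehat\tau-\tau^*|\le2B\kappa\big(8\kappa\sqrt{J/n_1}\big)^{\omega}+2B/\sqrt{n_0}.$$
*With conditional probability at least $1-\alpha$, the interval $\mathrm{CI}$ contains $\tau^*$ and has length at most $4B\kappa(\kappa\epsilon_1/B)^\omega+4\epsilon_0$.*

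No constant depends on the association between $W$, $Z$ and $U$. The procedures never estimate the clock, so if (A3) holds for several clocks, the best of the resulting bounds applies. Coverage uses (A3) only through $\tau^*=\tau(h^*)$. It therefore also holds under the completeness condition of PST in place of (A3).

### 5.2 The Minimax Rate

For a class $\mathcal F$ of trials, let $\mathcal R_N(\mathcal F)=\inf_{\widetilde\tau}\sup_{\mathcal F}E|\widetilde\tau-\tau^*|$, where the infimum is over all estimators.

Fix $B$, $J$, $\mathcal H$ and $\kappa>2$. Let $\mathcal M(\rho,R)$ consist of the trials satisfying (A1)–(A4) with $\rho(x)=\rho$, $R(x)=R$ and $\Pr(A=a,D=0)\ge1/\kappa$ for both $a$. We assume that some $g\in\mathcal H$ has $g(w_+,x_0)=-g(w_-,x_0)\ne0$ at two points. This holds for every strictly positive definite kernel.

**Theorem 5.2.** *Let $\rho>0$, $R\in(1,\infty]$ and $\omega=\omega(\rho,R)$. There are constants $c,C>0$ such that, for all large $N$,*
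$$\frac{cN^{-\omega/2}}{\log N}\le\mathcal R_N\{\mathcal M(\rho,R)\}\le CN^{-\omega/2}.$$
*The logarithm can be omitted when $\rho\in[1,R]$. The lower bound holds within model (2), even if the joint law of $U$, $W$, $A$ and the death time is revealed. For $\alpha<1/2$, a lower bound of the same order holds for the worst-case expected length of any interval with uniform coverage $1-\alpha$.*

Uniform root-$N$ estimation is thus possible exactly when $1\le\rho\le R$. If arm 0 has the higher mortality, arm 1 must be followed until its cumulative hazard reaches that of arm 0 at the visit. If arm 0 has the lower mortality, no follow-up suffices, and the best exponent is
$$\frac{\arcsin\rho}{\pi}.$$
For a hazard ratio of one half, the rate is $N^{-1/6}$.

Poor overlap does not explain this loss. In model (2), the latent weight $dP_0/dP_1$ has second moment $L(1)L(2\rho-1)/L(\rho)^2\le\kappa^2$ whenever $\rho\ge1/2$. An analyst who could evaluate that weight would have a root-$N$ estimator.

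### 5.3 Inference without Baseline Proxies

We now discard $W$, $X$ and the outcome CBF. Consider trials that satisfy (A1), (A2)-(ii) and (2), with $\Pr(A=1)=1/2$. The outcome regression is unrestricted apart from $|Y|\le B$. Define the minimax exponent
$$\gamma(\mathcal F)=\sup\{\gamma:\mathcal R_N(\mathcal F)=O(N^{-\gamma})\}.$$

We use a global class and a local class.

- The class $\mathcal G_\kappa$ allows every frailty distribution. It requires $1/\kappa\le\rho\le\kappa$ and $R\le\kappa$. It also requires that $\Pr(D=0\mid A=0)$ and $\Pr(D=0,Z<\infty\mid A=1)$ be at least $1/\kappa$.
- The class $\mathcal F_\eta(\Pi,\rho,R)$ requires the frailty distribution to be within total variation distance $\eta$ of $\Pi$. It also requires $H_1(t_Y)$, $H_0(t_Y)$ and $1/H_1(t_Y+\zeta)$ to be within $\eta$ of $1$, $\rho$ and $1/R$, respectively.

**Theorem 5.3.** *(i) We have $\gamma(\mathcal G_\kappa)>0$. On the subclass where $1\le\rho\le R$, the minimax risk is $O(N^{-1/2})$.*

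*(ii) Let $\Pi$ be any distribution on $[0,\infty)$ other than the point mass at zero, and let $\rho>0$ and $R\in(1,\infty]$. Then $\gamma\{\mathcal F_\eta(\Pi,\rho,R)\}\le\omega(\rho,R)/2$ for every $\eta\in(0,1)$, and*
$$\lim_{\eta\downarrow0}\gamma\{\mathcal F_\eta(\Pi,\rho,R)\}=\omega(\rho,R)/2.$$

The limit does not depend on $\Pi$. In particular, $\Pi$ may be a point mass, under which there is no selection bias and $\rho$ is the ordinary cumulative hazard ratio. Allowing an arbitrarily small fraction of patients to have unknown frailty then lowers the exponent from $1/2$ to $\omega/2$.

## 6 Application: The Southwest Oncology Group Trial

We give a design calculation for the trial analyzed by PST; we do not reanalyze its data. The reported hazard ratio for the docetaxel arm against the mitoxantrone arm was 0.80 (Petrylak et al., 2004). We treat it as the cumulative hazard ratio in (2).

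The estimand of PST concerns survivors under docetaxel, so $\rho=0.8$. The corresponding estimand for survivors under mitoxantrone has $\rho=1.25$. Formula (4) gives the following exponents $\omega/2$.

| Target population | $R=1.1$ | $R=1.25$ | $R=2$ | $R=\infty$ |
|---|---|---|---|---|
| Survivors under docetaxel | 0.227 | 0.255 | 0.284 | 0.295 |
| Survivors under mitoxantrone | 0.277 | 0.500 | 0.500 | 0.500 |

For the first estimand, a short follow-up already gives most of the attainable exponent. For the second, the parametric rate is reached once the cumulative hazard in the docetaxel arm has grown by a quarter.

## 7 Concluding Remarks

When treatment acts through a common analytic clock, survival after the outcome visit is a proxy whose weakness limits the bias it must correct. Its worth is given by the exponent (4). The two CSEs of one trial can have very different rates, so the choice of $a_D$ is also a design decision.

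The results have limits. The bounds in Theorem 5.2 differ by a logarithm outside the window $[1,R]$. Without $W$, we determine the exact exponent there only locally. The constants in the confidence interval are conservative, and we have not studied its finite-sample performance. We have also assumed randomization and a common administrative end of follow-up.

# Supplementary Material

## A Details of the Main Paper

### A.1 Two Lemmas on Extrapolation

Let $K=I_R(1)$. For $R<\infty$, let $\operatorname{sn}$ be the Jacobi function with modulus $1/R$ and quarter periods $K,K'$. For $R=\infty$, let $\operatorname{sn}=\sin$ and $K'=\infty$. We use the following classical facts (Nehari, 1952, Chapter VI).

- The function $\operatorname{sn}$ inverts $I_R$. It maps $\{0<\operatorname{Re}w<K,\ |\operatorname{Im}w|<K'\}$ conformally onto $\mathbb H\setminus[1,\infty)$, and maps the left side onto the imaginary axis.
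- The points $K\pm iy$ have the same image, which increases from $1$ to $R$ as $y$ goes from $0$ to $K'$.
- If $R<\infty$, then $\operatorname{sn}$ has period $2iK'$, and $\operatorname{sn}(x\pm iK')=R/\operatorname{sn}(x)$.

Hence $\operatorname{sn}$ maps the strip $0<\operatorname{Re}w\le K$ onto $\mathbb H$, and
$$\omega(\operatorname{sn}w,R)=\operatorname{Re}w/K$$
extends (4) continuously to the closed half-plane. The extension is harmonic on $\mathbb H\setminus[1,R]$, equals zero on the imaginary axis, and equals one on $[1,R]$.

The first lemma is a case of the classical two-constants theorem.

**Lemma A.1.** *If $G$ is holomorphic on $\mathbb H$, $|G|\le1$, and $|G|\le\varepsilon$ on $[1,R]$, then $|G(\rho)|\le\varepsilon^{\omega(\rho,R)}$.*

*Proof.* Apply Hadamard's three-lines theorem to $G(\operatorname{sn}w)$ on $\delta\le\operatorname{Re}w\le K$, and let $\delta\downarrow0$. ∎

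The second lemma shows that Laplace transforms nearly attain this bound.

**Lemma A.2.** *Fix $R$ and $\rho\notin[1,R]$. There are $b,c,C>0$ with the following property. For every integer $k\ge2$, there is a signed measure $\nu_k$ on $(0,\infty)$ with total mass $\|\nu_k\|=|\nu_k|(0,\infty)\le1$ whose Laplace transform $G_k$ satisfies*
$$|G_k(\rho)|\ge ck^{-1/2}e^{-kb\,\omega(\rho,R)},\tag{S.1}$$
$$\sup_{[1,R]}G_k^2+\int_1^R(1+\lambda)^2G_k'(\lambda)^2\,d\lambda\le C\,k\log k\;e^{-2kb}.\tag{S.2}$$

*Proof.* Put $b=\pi K/K'$ if $R<\infty$, and $b=\pi/2$ otherwise. Define
$$F_k(\operatorname{sn}w)=e^{-kb}\cosh\{kb(1-w/K)\}.$$
The right side takes equal values at $K\pm iy$, and also at $x\pm iK'$ when $R<\infty$. So $F_k$ is well defined and continuous on the closed half-plane. By Morera's theorem it is holomorphic on $\mathbb H$. It is real on $(0,\infty)$, and the formula gives
$$|F_k|\le1,\qquad\sup_{[1,R]}|F_k|\le e^{-kb},\qquad|F_k(\rho)|\ge\tfrac12e^{-kb\,\omega(\rho,R)}.$$

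We next bound its derivative on the window. If $R<\infty$, then $F_k=e^{-kb}T_k(\Phi)$, where $T_k$ is the Chebyshev polynomial and $\Phi=e^bF_1$. The function $\Phi$ maps $[1,R]$ monotonically onto $[-1,1]$ with bounded derivative. Also $|T_k'(x)|\le\min\{k^2,k(1-x^2)^{-1/2}\}$. Changing variables gives
$$\int_1^RF_k'(\lambda)^2\,d\lambda\le Ck^2\log k\;e^{-2kb}.\tag{S.3}$$
If $R=\infty$, then $F_k(\lambda)=e^{-kb}\cos(k\operatorname{arcosh}\lambda)$ for $\lambda\ge1$. Thus $|F_k'|\le e^{-kb}\min\{k^2,k(\lambda^2-1)^{-1/2}\}$, and (S.3) holds again.

On the imaginary axis, $|dw/d\lambda|=\{(1+y^2)(1+y^2/R^2)\}^{-1/2}\le1$ at $\lambda=iy$. Therefore $|dF_k(iy)/dy|\le kb/K$.

The function $F_k(\lambda)/(1+\lambda)^2$ belongs to the Hardy space $H^2(\mathbb H)$. By the Paley–Wiener theorem, it is the Laplace transform of a real $m_k\in L_2(0,\infty)$. Plancherel's identity gives $\|m_k\|_2\le C$ and $\|v\,m_k(v)\|_2\le Ck$. Splitting at $v=k$ and using the Cauchy–Schwarz inequality,
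$$\|m_k\|_1\le k^{1/2}\|m_k\|_2+k^{-1/2}\|v\,m_k(v)\|_2\le C_0\sqrt k.$$
Take $\nu_k(dv)=m_k(v)\,dv/(C_0\sqrt k)$. Then $G_k=F_k/\{C_0\sqrt k(1+\lambda)^2\}$, and (S.1) and (S.2) follow from the bounds above. ∎

### A.2 Comparison to a Baseline Proxy

Use the construction of Section B.3 with $\rho\ne1$, with $V$ uniform on $\{0,1\}$, and with $\mu_k$ replaced by $V-E_1V$. Replace post-outcome survival by a binary baseline proxy, independent of the other variables given $V$, with success probability $1/2+\varepsilon V$.

For every small $\varepsilon>0$, both proxies are complete for $V$ and the outcome CBF is $\pm g$. The two observed laws differ by $O(\varepsilon)$ in total variation, while their CSEs differ by a fixed amount. Letting $\varepsilon\downarrow0$ shows that the minimax risk does not tend to zero.

## B Proof

### B.1 Proof of Theorem 4.1

(i) Let $e_h(x,u)=E_1\{Y-h(W,X)\mid X=x,U=u\}$, in a version bounded by $2B$. Put
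$$G_x(\lambda)=\int e_h(x,u)\,S(\lambda;x,u)\,Q_x(du).$$
This function is holomorphic on $\mathbb H$ and bounded by $2B$. By (A2)-(ii) and (A3),
$$G_x\{\Lambda(z;x)\}=L_x(1)\,E_1[\{Y-h(W,X)\}1(Z>z)\mid X=x].$$
Since $L_x(1)\le1$ and the clock is continuous, $|G_x|\le\delta_h(x)$ on $[1,R(x)]$. By (1), (A2)-(i) and (A3),
$$\tau^*-\tau(h)=E_0\{e_h(X,U)\}=E_0\big[G_X\{\rho(X)\}/L_X\{\rho(X)\}\big].$$
Lemma A.1 applied to $G_x/(2B)$ proves (5). A bounded solution of (3) has $\delta_{h^*}=0$, so the last claim follows after enlarging $B$ if necessary.

(ii) By (A3), the law of $U$ given $X=x$ under $P_0$ equals its law given $\{X=x,Z>z^*(x)\}$ under $P_1$. Integrate $\mu(x,\cdot)$ against this law, and use (A2)-(ii) and (1).

(iii) From here on, for model (2) we write
$$L(\lambda)=E(e^{-\lambda V}),\qquad G(\lambda)=E\{\mu(U)e^{-\lambda V}\},\qquad\Gamma=G\circ L^{-1}.$$
On $(0,\infty)$ we have $L'<0$ and $|G'|\le B|L'|$. Hence $\Gamma$ is real analytic and $B$-Lipschitz on the interval $(\Pr(V=0),1)$. Define the observable quantities
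$$s(z)=\Pr(D=0,Z>z\mid A=1),\qquad m(z)=E\{Y1(D=0,Z>z)\mid A=1\},$$
$$p=\Pr(D=0\mid A=0),\qquad y_0=E\{Y1(D=0)\mid A=0\}.$$
Then
$$m(z)=\Gamma\{s(z)\},\qquad\tau^*=\{\Gamma(p)-y_0\}/p.\tag{S.4}$$
Because $R>1$, the range of $s$ contains an interval. If two trials have the same observed law, their functions $\Gamma$ agree on that interval. By analyticity they agree on the intersection of their domains, which is an interval containing $p$. ∎

### B.2 Proof of Theorem 5.1

Given $n_0$ and $n_1$, the survivors form independent samples from $P_0$ and $P_1$. Define
$$\Delta_1=\sup_{h\in\mathcal H_B}\sum_x\sup_z\big|(\widehat E_1-E_1)\{(Y-h)1(X=x,Z>z)\}\big|,\qquad\Delta_0=\sup_{h\in\mathcal H_B}|\widehat\tau(h)-\tau(h)|.$$

Let $\varphi$ be the feature map of $\mathcal H$, and let $\Xi$ be either $Y$ or $B\varphi(W,X)$, so that $\|\Xi\|\le B$. We claim that
$$E\sup_z\big\|(\widehat E_1-E_1)\{\Xi\,1(X=x,Z>z)\}\big\|\le4B\sqrt{P_1(X=x)/n_1}.\tag{S.5}$$
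Symmetrization costs a factor two. Condition on the data and sort them by decreasing $Z$. The supremum is then at most the largest norm of a partial Rademacher sum, divided by $n_1$. By Doob's $L_2$ inequality, this largest norm has mean at most $2B\sqrt{n_{1x}}$, where $n_{1x}$ is the stratum count. Jensen's inequality gives (S.5).

Summing over the two choices of $\Xi$ and over $x$ gives $E\Delta_1\le8B\sqrt{J/n_1}$. A variance calculation gives $E\Delta_0\le2B/\sqrt{n_0}$. Changing one observation changes $\Delta_a$ by at most $4B/n_a$. McDiarmid's inequality therefore gives $\Pr(\Delta_a>\epsilon_a)\le\alpha/2$.

Let $M(h)=E_1\delta_h(X)$. Then $|\widehat M-M|\le\Delta_1$ on $\mathcal H_B$, and $M(h^*)=0$. Since $\delta_h\le2B$, inequality (5), Jensen's inequality and overlap give
$$|\tau(h)-\tau^*|\le2B\kappa\{\kappa M(h)/(2B)\}^\omega.\tag{S.6}$$
The minimizer satisfies $M(\widehat h)\le\widehat M(h^*)+\Delta_1\le2\Delta_1$. Insert this in (S.6), add $\Delta_0$, and apply Jensen's inequality to obtain the risk bound.

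Now suppose that $\Delta_0\le\epsilon_0$ and $\Delta_1\le\epsilon_1$. Then $h^*\in\widehat{\mathcal C}$, so $\tau^*=\tau(h^*)\in\mathrm{CI}$. Every $h\in\widehat{\mathcal C}$ has $M(h)\le2\epsilon_1$, and hence
$$|\widehat\tau(h)-\tau^*|\le2B\kappa(\kappa\epsilon_1/B)^\omega+\epsilon_0.$$
This gives the bound on the length. ∎

### B.3 Proof of Theorem 5.2

Both survivor counts exceed $N/(2\kappa)$ except with exponentially small probability. The upper bound thus follows from Theorem 5.1, with $\widehat\tau=0$ if a count is zero.

For $\rho\in[1,R]$, set $Y=0$ in arm 1 and perturb the mean of a binary outcome in arm 0 by order $N^{-1/2}$. This gives the usual parametric lower bound. Suppose from now on that $\rho\notin[1,R]$, so that $\omega<1$.

*Construction.* Fix a distribution $\Pi$ and $\eta\in(0,1)$. With $\nu_k$ from Lemma A.2, define
$$\Pi_k=(1-\eta)\Pi+\frac\eta2|\nu_k|+\frac\eta2(2-\|\nu_k\|)\operatorname{Exp}(1),\qquad\mu_k=\frac\eta2\frac{d\nu_k}{d\Pi_k}.$$
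Then $\Pi_k$ is a probability measure within total variation distance $\eta$ of $\Pi$, and $|\mu_k|\le1$. Its Laplace transform $L_k$ satisfies
$$L_k(\lambda)\ge\frac{\eta}{2(1+\lambda)},\qquad-L_k'(\lambda)\ge\frac{\eta}{2(1+\lambda)^2}.\tag{S.7}$$

Let $X=x_0$, $U=V\sim\Pi_k$ and $\Pr(A=1)=1/2$. Under $(a_Y,a_D)$, let the death time have cumulative hazard $VH_{a_D}$. Choose strictly increasing $H_a$ with $H_1(t_Y)=1$, $H_0(t_Y)=\rho$ and $H_1(t_Y+\zeta)=R$.

Rescale $g$ so that $g\in\mathcal H_B$ and $g(w_\pm,x_0)=\pm c_0$, where $0<c_0\le B$. Given $V$, and independently of the death time, draw two signs $(\xi,y)$ with probabilities
$$P^\pm(\xi,y\mid V)=\tfrac14\{1+(\xi\pm y)\mu_k(V)/2\}.$$
Set $W=w_\xi$. For survivors, set $Y=c_0y$ if $a_Y=1$, and $Y=0$ if $a_Y=0$.

Both trials satisfy (A1), (A2) and (2). They differ only in the outcomes under $a_Y=1$. Since
$$E_1^\pm(Y\mid V)=\pm c_0\mu_k(V)/2=\pm E\{g(W,x_0)\mid V\},$$
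equation (3) holds with $h^*=\pm g$. For the present theorem, take $\Pi$ to be the point mass at zero and choose $\eta$ with $(1-\eta)/2\ge1/\kappa$. Both trials then belong to $\mathcal M(\rho,R)$. By (1), their effects are
$$\tau^\pm=\pm\frac{c_0\eta\,G_k(\rho)}{4L_k(\rho)}.\tag{S.8}$$

*Distance between the observed laws.* Put $f=-L_k'$ and $q=-\eta G_k'/2$, so that $|q|\le f$. In arm 1, the triple $(\xi,y,\Lambda(Z))$ has subdensity $\{f+(\xi\pm y)q/2\}/4$ on $(1,R)$.

In each of the four sign cells, the two subdensities differ by $|q|/4$ and sum to at least $f/4$. Use $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/(a+a')$, and treat the atom at $Z=\infty$ in the same way. The squared Hellinger distance between the observed laws satisfies
$$\mathfrak h^2=\int\big(\sqrt{dP^+}-\sqrt{dP^-}\big)^2\le\int_1^R\frac{q^2}{f}\,d\lambda+\frac{\eta^2G_k(R)^2}{4L_k(R)}\le C_1k\log k\;e^{-2kb},$$
by (S.2) and (S.7). When $R=\infty$ the atom contributes nothing, because $\nu_k$ has no mass at zero.

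*Conclusion.* Fix $\beta\in(0,1)$. Let $k\ge2$ be the smallest integer with $NC_1k\log k\,e^{-2kb}\le\beta^2$. The $N$-sample laws are then within total variation distance $\sqrt{N\mathfrak h^2}\le\beta$.

For large $N$ we have $k\asymp\log N$, and minimality gives $e^{-kb}\ge c(Nk\log k)^{-1/2}$. By (S.1) and (S.8),
$$|\tau^+-\tau^-|\ge c\,N^{-\omega/2}k^{-(1+\omega)/2}(\log k)^{-\omega/2}\ge c'N^{-\omega/2}/\log N,$$
where the last step uses $\omega<1$.

By Le Cam's two-point argument, every estimator has risk at least $(1-\beta)|\tau^+-\tau^-|/2$ under one of the two trials. An interval with coverage $1-\alpha$ under both contains both effects with $P^+$-probability at least $1-2\alpha-\beta$. Choosing $\beta<1-2\alpha$ proves the claim on length. ∎

### B.4 Proof of Theorem 5.3

We use the notation of (S.4). For two trials $P$ and $\widetilde P$, let
$$d(P,\widetilde P)=\|s-\widetilde s\|_\infty+\|m-\widetilde m\|_\infty+|p-\widetilde p|+|y_0-\widetilde y_0|.$$
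By the argument for (S.5), the empirical versions of these four quantities have expected error $O(N^{-1/2})$, uniformly over trials.

Choose a trial in the class whose distance from the empirical quantities is within $1/N$ of the infimum, and report its CSE. The choice can be made from a countable $d$-dense subset. The chosen trial has expected distance $O(N^{-1/2})$ from the truth. By Jensen's inequality, a uniform bound $|\tau^*-\widetilde\tau^*|\le Cd^\theta$ with $0<\theta\le1$ therefore gives risk $O(N^{-\theta/2})$.

In the classes used for the upper bounds, $p$ is bounded away from zero. By (S.4) and the Lipschitz property, it suffices to prove, for small $d$, that
$$|\Gamma(p)-\widetilde\Gamma(p)|\le Cd^\theta.\tag{S.9}$$
The same two facts show that, whenever $s(z)$ lies in the domain of $\widetilde\Gamma$,
$$|\Gamma\{s(z)\}-\widetilde\Gamma\{s(z)\}|\le|m(z)-\widetilde m(z)|+B|s(z)-\widetilde s(z)|\le(1+B)d.\tag{S.10}$$

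#### B.4.1 Proof of Theorem 5.3-(i)

Rescale $V$ so that $H_1(t_Y)=1$. Then $L(1)-L(\kappa)\ge1/\kappa$. Outside some interval $[c,1/c]$ depending only on $\kappa$, we have $e^{-v}-e^{-\kappa v}\le1/(2\kappa)$. So $V$ lies in that interval with probability at least $1/(2\kappa)$. It follows that $|L'|$ is bounded below on $[1/\kappa,\kappa]$, uniformly over the class.

Also $|L''|$ is uniformly bounded on $\operatorname{Re}\lambda\ge1/(2\kappa)$. Thus $L$ has a holomorphic inverse, with values in $\mathbb H$, on a disc of fixed radius $r$ about each point of $L([1/\kappa,\kappa])$. These inverses agree on overlaps, because they agree on the real axis. Hence $\Gamma$ extends to the $r$-neighborhood of $L([1/\kappa,\kappa])$, with $|\Gamma|\le B$.

If $d\le r/2$, the function $F=(\Gamma-\widetilde\Gamma)/(2B)$ is holomorphic and bounded by one on the $r/2$-neighborhood of the interval spanned by $p$ and the range of $s$. By (S.10), $|F|\le Cd$ on the closure of that range, which has length at least $1/\kappa$. If $1\le\rho\le R$, this closure contains $p$, and (S.9) holds with $\theta=1$.

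Otherwise we propagate the bound. A Möbius map carries a disc centered on the real axis to $\mathbb H$, and its real diameter to $(0,\infty)$. Lemma A.1 therefore gives an absolute constant $\theta_0>0$ with the following property. If $|F|\le1$ on the disc of radius $2\ell$ about $a$, and $|F|\le\varepsilon\le1$ on $[a-\ell,a]$, then $|F|\le\varepsilon^{\theta_0}$ on $[a,a+\ell]$. The same holds in the other direction.

Take $\ell=\min(r/4,1/\kappa)$. At most $\lceil1/\ell\rceil$ steps reach $p$, which proves (S.9) with $\theta=\theta_0^{\lceil1/\ell\rceil}$. ∎

#### B.4.2 Proof of Theorem 5.3-(ii)

With the given $\Pi$ and $\eta$, and with $W$ discarded, the trials of Section B.3 belong to $\mathcal F_\eta(\Pi,\rho,R)$. This proves $\gamma\le\omega/2$. It remains to prove (S.9) for any fixed $0<\theta<\omega(\rho,R)$ and all sufficiently small $\eta$.

The difficulty is that the two trials have different unknown clocks. We express both in the clock of $\Pi$, whose Laplace transform we denote by $L_*$. This is possible only away from the complex zeros of $L_*'$, so we first show that removing them costs little.

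*Step 1: extrapolation away from critical points.* By continuity of (4), we can choose $\delta>0$, a finite $R'>1$ with $R'+\delta<R$, and a compact interval $\mathcal I\subset(\delta,\infty)$ with $\rho$ in its interior, such that $\omega(\lambda-\delta,R')>\theta$ on $\mathcal I$. Put
$$\mathcal E=[1+\delta,R'+\delta],\qquad\Psi(\lambda)=\frac{\delta L_*'(\lambda)}{1+\lambda}.$$
On $\operatorname{Re}\lambda\ge\delta$ we have $|\Psi|\le1/|1+\lambda|$, and $\Psi$ has no positive real zeros. Choose $t>0$ so small that
$$\Omega=\{\lambda:\operatorname{Re}\lambda>\delta,\ |\Psi(\lambda)|>e^{-1/t}\}$$
contains $\mathcal E\cup\mathcal I$, and so that
$$\chi(\lambda):=\omega(\lambda-\delta,R')+t\log|\Psi(\lambda)|\ge\theta\quad\text{on }\mathcal I.$$
The closure $\overline\Omega$ is a compact subset of $\mathbb H$ on which $L_*'\ne0$. The function $\chi$ is harmonic on $\Omega\setminus\mathcal E$. It is at most zero on $\partial\Omega$ and at most one on $\mathcal E$.

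Let $F$ be holomorphic near $\overline\Omega$, with $|F|\le1$ there and $|F|\le\varepsilon<1$ on $\mathcal E$. Then $\log|F|+\chi\log(1/\varepsilon)$ is subharmonic on $\Omega\setminus\mathcal E$ and nonpositive on its boundary. The maximum principle gives
$$\sup_{\mathcal I}|F|\le\varepsilon^\theta.\tag{S.11}$$

*Step 2: aligning the clocks.* There is $r>0$ such that, for every $\lambda$ in a compact neighborhood of $\overline\Omega$, the closed disc of radius $r$ about $\lambda$ lies in $\mathbb H$, and $|L_*'-L_*'(\lambda)|\le|L_*'(\lambda)|/2$ on that disc. So $L_*-L_*(\lambda)$ has exactly one zero in the disc, and is uniformly bounded away from zero on its boundary.

Every trial in $\mathcal F_\eta$ has $|L-L_*|\le2\eta$ on $\mathbb H$. For small $\eta$, Rouché's theorem shows that $L(\phi)=L_*(\lambda)$ has a unique, simple solution $\phi(\lambda)$ in the disc. By uniqueness and the implicit function theorem, $\phi$ is single-valued and holomorphic near $\overline\Omega$, and real at real points.

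Define $\widetilde\phi$ in the same way for a second trial, and put
$$F=(G\circ\phi-\widetilde G\circ\widetilde\phi)/(2B).$$
Then $|F|\le1$ near $\overline\Omega$, and $F=(\Gamma-\widetilde\Gamma)\circ L_*/(2B)$ at real points.

*Step 3: conclusion.* The interval $\mathcal E$ lies strictly inside $(1,R)$, and $\rho$ is interior to $\mathcal I$. Since $L_*$ is strictly decreasing, for small $\eta$ the range of $s$ contains $L_*(\mathcal E)$, and $p\in L_*(\mathcal I)$, for every trial in the class. By (S.10), $|F|\le(1+B)d/(2B)$ on $\mathcal E$. Inequality (S.11) now gives (S.9). Letting $\theta\uparrow\omega(\rho,R)$ completes the proof. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20:46–63.

Behaghel, L., Crépon, B., Gurgand, M., and Le Barbanchon, T. (2015). Please call again: Correcting nonresponse bias in treatment effect models. *Review of Economics and Statistics*, 97:1070–1080.

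Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19:297–331.

Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *Advances in Neural Information Processing Systems*, 33.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 65:1365–1387.

*Extrapolation beyond overlap: Minimax risk and model sensitivity* (2027). arXiv:2612.45279.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993.

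Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Park, C., Stensrud, M. J., and Tchetgen Tchetgen, E. J. (2024). Proximal causal inference for conditional separable effects. arXiv:2402.11020.

Petrylak, D. P. et al. (2004). Docetaxel and estramustine compared with mitoxantrone and prednisone for advanced refractory prostate cancer. *New England Journal of Medicine*, 351:1513–1520.

Piccininni, M. and Stensrud, M. J. (2026). Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stensrud, M. J., Robins, J. M., Sarvet, A., Tchetgen Tchetgen, E. J., and Young, J. G. (2023). Conditional separable effects. *Journal of the American Statistical Association*, 118:2671–2683.

Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. *Biometrics*, 53:330–339.

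Xu, J., Kalbfleisch, J. D., and Tai, B. (2010). Statistical analysis of illness–death processes and semicompeting risks data. *Biometrics*, 66:716–725.

Yang, F. and Ding, P. (2018). Using survival information in truncation by death problems without the monotonicity assumption. *Biometrics*, 74:1232–1239.

Yang, F. and Small, D. S. (2016). Using post-outcome measurement information in censoring-by-death problems. *Journal of the Royal Statistical Society, Series B*, 78:299–318.
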